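# Closed-loop prediction attains the accuracy limit of online image stabilisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive online methods reconstruct a moving image from noisy frames with the help of measured displacements. The measurement errors accumulate, and existing regret estimates pay for them at every frame. We determine their true cost. Firstly, for every individual image observed at a high frame rate, we identify the smallest attainable mean squared error up to a constant factor. Secondly, we attain this error with an online method that does not know the image. It needs a polynomial-time calibration, followed by polylogarithmically many fast Fourier transforms per frame. No genericity assumption is made. For images of bounded variation, with frame noise $\sigma$ and displacement noise $\varepsilon$, the optimal error is of order $(\sigma\varepsilon)^{2/3}$. Variational models that enforce the measured displacements cannot improve on $(\sigma\varepsilon)^{1/2}$.

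## 1 Introduction

Low-light photography, electron microscopy, and emission tomography all produce long sequences of very noisy views of a moving object. A useful image emerges only when many frames are combined, and this requires knowing the motion between them. Sensors supply that knowledge imperfectly. Over a long recording their errors add up, so old frames gradually fall out of alignment.

In this paper we consider the stabilisation problem
$$
z_k=W_{\bar\theta_k}f+\sigma\xi_k,\qquad v_k=\bar\theta_k-\bar\theta_{k-1}+\varepsilon\zeta_k\qquad(k=1,2,\dots).\tag{1.1}
$$
Here $f$ is an unknown image, $\bar\theta_k\in\mathbb T^d$ is an arbitrary unknown pose, and $W_\theta$ is a translation or rotation. The noises $\xi_k$ and $\zeta_k$ are independent and standard Gaussian. With periodic boundaries, this is the image stabilisation experiment of Dizon, Jauhiainen, and Valkonen [8]. An *online* method computes $x^k$ from $z_{1:k}$ and $v_{1:k}$. We measure it by the risk
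$$
\mathcal R_N:=\frac1N\sum_{k=1}^N\mathbb E\|x^k-W_{\bar\theta_k}f\|^2 .
$$

Predictive online methods [8, 11, 20] transport the previous iterate by $W_{v_k}$ and then take one optimisation step. Their theory has since been extended to non-convex problems and to regularisation [7, 13, 14]. The prediction error enters these results as a given quantity. In [8], for example, every frame contributes a penalty proportional to the squared operator-norm distance between the measured and true transports. This leaves open which part of the penalty is unavoidable. We call such prediction *open-loop*, because the frames are not used to correct the accumulated displacement.

Closing the loop means estimating image and motion together. Existing proposals are non-convex variational models [4, 20] and approximate Bayesian filters [3]; accuracy bounds for registration are studied in [1]. Without displacement measurements, (1.1) is the problem of *multi-reference alignment*. There, the provably efficient methods based on low-order moments need assumptions such as non-vanishing Fourier coefficients [9, 17]. The results for arbitrary signals [2], and those on the noise threshold for Gaussian signals [18], use estimators that are not known to be computable in polynomial time.

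The obstacle is that alignment needs a template, while a template needs aligned frames. At the noise levels of interest, two stretches of video cannot in general be registered against each other. The image may also have no coarse structure from which to start, and may have many approximate symmetries.

We show that none of this affects the attainable accuracy. Define the modulus of continuity and the *critical radius* of $f$ by
$$
\omega(t):=\sup_{|u|\le t}\|W_uf-f\|,\qquad \rho:=\inf\{r>0\mid \omega(\sigma\varepsilon/r)\le r\}.\tag{1.2}
$$
Suppose $\rho\le\sigma$, which holds at every sufficiently high frame rate (Remark 4.4). Our main results, Theorems 4.1 and 4.3, state that the optimal long-run risk is
$$
\mathcal R_N\asymp\rho^2\qquad\text{for every image } f,
$$
with constants depending only on $d$. The lower bound applies even to offline methods that know $f$. The upper bound is attained by a polynomial-time online method that does not.

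In Section 2 we present a closed-loop method and bound its error in terms of the quality of a template. In Section 3 we learn the template. We use the iterated projection of moment tensors, introduced by Liu and Li [16] for clustering separated Gaussian mixtures. Diakonikolas and Kane [6] developed it into a density estimator for $k$-component mixtures whose means lie in a ball of radius $O(\sqrt{\log k})$. Our mixtures are continuous, unseparated, and of large diameter. For continuous mixtures covered by few small balls, [10] gives quasi-polynomial time. We therefore prove a version of the projection argument that holds for arbitrary mixing distributions, and use the motion model to shrink the diameter recursively. In Section 4 we derive the main results. We also obtain polynomial-time multi-reference alignment of arbitrary signals, and show that open-loop variational models lose a power of $\sigma\varepsilon$.

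### Notation

We write $\mathbb T^d:=\mathbb R^d/\mathbb Z^d$ and $z_{1:k}:=(z_1,\dots,z_k)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and may change between occurrences. For a finite set $\mathcal G$ of images,
$$
\operatorname{dist}(\mathcal G,f):=\min\{\|g-W_\varphi f\|\mid g\in\mathcal G,\ \varphi\in\mathbb T^d\}.
$$
For $\gamma\in(\mathbb T^d)^w$ we put $W_\gamma g:=(W_{\gamma_1}g,\dots,W_{\gamma_w}g)$, and $\gamma+\varphi$ adds $\varphi$ to every entry. Operations are counted in real arithmetic. Elementary functions and random sampling have unit cost, and a symmetric eigendecomposition has polynomial cost.

## 2 A closed-loop online method

Algorithm 1 undoes the measured motion and averages the frames in short blocks. It then maintains a probability distribution for the displacement error that remains. In this section the templates are given.

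---

**Algorithm 1** Closed-loop predictive stabilisation

**Require:** A finite set $\mathcal G$ of templates and a block length $m\in\mathbb N$.

1. Put $\nu:=\sigma/\sqrt m$, $t:=\varepsilon\sqrt m$, $q:=\lceil1/t\rceil$, and $\mathbb G:=(q^{-1}\mathbb Z/\mathbb Z)^d$.
2. Let $|\gamma|_{\mathbb G}$ be the least number of coordinate steps in $\mathbb G$ from $0$ to $\gamma$. Let $\kappa(\gamma)\propto e^{-|\gamma|_{\mathbb G}}$ be a probability vector on $\mathbb G$.
3. Let $\pi_0$ be uniform on $\mathcal G\times\mathbb G$, and $\hat\mu_0:=0$.
4. **For** $j=1,2,\dots$:
   - For $(j-1)m<k\le jm$, put $\hat\theta_k:=v_1+\dots+v_k$ and output $x^k:=W_{\hat\theta_k}\hat\mu_{j-1}$.
   - Let $y_j$ be the average of $W_{-\hat\theta_k}z_k$ over these $k$.
   - $\breve\pi_j(g,\cdot):=\pi_{j-1}(g,\cdot)*\kappa$. *(prediction)*
   - $\pi_j(g,\gamma)\propto\breve\pi_j(g,\gamma)\exp\bigl(-\|y_j-W_\gamma g\|^2/(4\nu^2)\bigr)$. *(correction)*
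   - $\hat\mu_j:=\sum_{g,\gamma}\pi_j(g,\gamma)W_\gamma g$.

---

### 2.1 Assumptions and definitions

**Assumption 2.1.**

1. $X$ is a Euclidean space of dimension $n$. The operators $W_\theta$ on $X$, for $\theta\in\mathbb R^d$, are orthogonal and can be applied in time polynomial in $n$. They satisfy $W_{\theta+\varphi}=W_\theta W_\varphi$, and $W_\theta=\mathrm{Id}$ for $\theta\in\mathbb Z^d$.
2. The data follow (1.1) with $f\in X$, $v_k\in\mathbb T^d$, and known $\sigma,\varepsilon>0$. The poses are independent of the noise and otherwise arbitrary.
3. We know a size parameter $M\ge2$ with $n\le M$, $\varepsilon\ge1/M$, $\|f\|\le\sigma M$, and $\|W_u-\mathrm{Id}\|\le M|u|$ for all $u$.

**Example 2.2.** For image stabilisation, $X$ consists of trigonometric polynomials on $\mathbb T^2$, and $W_\theta$ is translation. The steps of Algorithm 1 are then convolutions and correlations. Given the Fourier coefficients of $y_j$, they cost $O(n+|\mathbb G|\log(2|\mathbb G|))$ operations per template and block. Planar rotation about a fixed centre is the case $d=1$. This includes sinograms, on which rotation acts by shifting the angle.

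By the triangle inequality,
$$
\|W_uf-f\|\le(1+|u|/t)\,\omega(t)\qquad(u\in\mathbb R^d,\ t>0).\tag{2.1}
$$
Since $\omega$ is continuous and non-decreasing, $\omega(\sigma\varepsilon/r)\le r$ for all positive $r\ge\rho$. Equality holds at $r=\rho$ if $\rho>0$.

The *compensated frames* satisfy
$$
W_{-\hat\theta_k}z_k=W_{\theta_k}f+\sigma\xi_k',\qquad \theta_k:=\bar\theta_0-\varepsilon(\zeta_1+\dots+\zeta_k).\tag{2.2}
$$
By orthogonality, the $\xi_k'$ are independent standard Gaussians, independent of the random walk $(\theta_k)$. Estimating $W_{\bar\theta_k}f$ is equivalent to estimating $W_{\theta_k}f$. In Algorithm 1, $y_j$ equals the block average $\mu_j$ of the images $W_{\theta_k}f$, plus $\nu$ times a standard Gaussian.

We call the block length $m$ *admissible* if $\omega(t)\le\nu$.

**Lemma 2.3.** *Let $m$ be admissible and $\varphi\in\mathbb T^d$. There are independent $b_j\ge1$ with $\mathbb E\exp(b_j^2/C)\le2$, and points $\gamma_j\in\mathbb G$, all determined by the walk, such that*
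$$
|\gamma_j-\gamma_{j-1}|_{\mathbb G}\le Cb_j
\quad\text{and}\quad
\|W_{\theta_k}f-W_{\gamma_j+\varphi}f\|\le Cb_j\nu
\quad\text{for }(j-1)m\le k\le jm.
$$
*In particular, $\|\mu_j-W_{\gamma_j+\varphi}f\|\le Cb_j\nu$.*

*Proof.* Put $b_j:=1+\max_{(j-1)m\le k\le jm}|\theta_k-\theta_{jm}|/t$. These variables depend on disjoint sets of increments. Lévy's maximal inequality gives $\mathbb P(b_j>1+x)\le2\,\mathbb P(|\zeta_1|>x)$, and hence the moment bound.

Let $\gamma_j$ be the grid point nearest to $\theta_{jm}-\varphi$. The grid spacing is at most $t$, so (2.1) gives the second estimate. If $t\le1$, then $q\le2/t$, so $|\gamma_j-\gamma_{j-1}|_{\mathbb G}\le2\sqrt d\,b_j+d$. If $t>1$, the grid is a single point. ∎

### 2.2 A general error estimate

The next lemma is a standard type of estimate for exponential weights; compare [5, 12, 15].

**Lemma 2.4.** *Let $S$ be a finite set with a Markov kernel $\kappa$, and let $y_j=\mu_j+\nu\xi_j$. Suppose that $\xi_j$ is standard Gaussian, $\mathcal F_j$-measurable, and independent of $\mathcal F_{j-1}$. Suppose that the bounded vectors $\mu_j$ and $c_j(s)$, $s\in S$, are $\mathcal F_{j-1}$-measurable. Starting from the uniform distribution $\pi_0$, put*
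$$
\breve\pi_j:=\pi_{j-1}\kappa,\qquad
\pi_j(s)\propto\breve\pi_j(s)e^{-\|y_j-c_j(s)\|^2/(4\nu^2)},\qquad
\hat\mu_j:=\sum_s\pi_j(s)c_j(s).
$$
*Then every $\mathcal F_0$-measurable comparison sequence $s_{0:J}$ satisfies*
$$
\sum_{j=1}^J\mathbb E\|\hat\mu_j-\mu_j\|^2
\le8\nu^2\log|S|+\sum_{j=1}^J\mathbb E\Bigl[2\|c_j(s_j)-\mu_j\|^2-8\nu^2\log\kappa(s_{j-1},s_j)\Bigr].
$$

*Proof.* Write $a_j(s):=c_j(s)-\mu_j$, and
$$
\ell_j(s):=\frac{\|a_j(s)\|^2-2\nu\langle\xi_j,a_j(s)\rangle}{4\nu^2},\qquad
Z_j:=\sum_s\breve\pi_j(s)e^{-\ell_j(s)}.
$$
Then $\pi_j=\breve\pi_je^{-\ell_j}/Z_j$. By Jensen's inequality,
$$
\frac{\|\hat\mu_j-\mu_j\|^2}{8\nu^2}
\le-\log Z_j+\log\sum_s\breve\pi_j(s)\,e^{\|a_j(s)\|^2/(8\nu^2)-\ell_j(s)} .
$$
Each exponential in the last sum has conditional expectation one given $\mathcal F_{j-1}$. The last term therefore has non-positive expectation.

Expanding $\prod_jZ_j$ as a sum over sequences and retaining only $s_{0:J}$ gives
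$$
\prod_jZ_j\ge|S|^{-1}\prod_j\kappa(s_{j-1},s_j)e^{-\ell_j(s_j)}.
$$
The claim follows because $8\nu^2\,\mathbb E\ell_j(s_j)=2\,\mathbb E\|a_j(s_j)\|^2$. ∎

**Theorem 2.5.** *Let Assumption 2.1 hold and let $m$ be admissible. Then Algorithm 1 satisfies*
$$
\mathcal R_N\le C\bigl(\operatorname{dist}(\mathcal G,f)^2+\nu^2\bigr)+\frac CN\Bigl(m\|f\|^2+\sigma^2\log(|\mathcal G||\mathbb G|)\Bigr).
$$

*Proof.* Let $g$ and $\varphi$ attain $\operatorname{dist}(\mathcal G,f)$. Apply Lemma 2.4 with the whole walk included in $\mathcal F_0$, and with $s_j=(g,\gamma_j)$ from Lemma 2.3. The normalising constant of $\kappa$ is at most $3^d$, so $-\log\kappa(\gamma_j-\gamma_{j-1})\le Cb_j$. With $J=\lfloor N/m\rfloor$ we obtain
$$
\sum_{j=1}^J\mathbb E\|\hat\mu_j-\mu_j\|^2\le8\nu^2\log(|\mathcal G||\mathbb G|)+CJ\bigl(\operatorname{dist}(\mathcal G,f)^2+\nu^2\bigr).
$$
For $k$ in block $j+1$, comparison with $W_{\theta_{jm}}f$ gives $\|\mu_j-W_{\theta_k}f\|\le C(b_j+b_{j+1})\nu$. Each $\hat\mu_j$ is used for at most $m$ frames, and the first block contributes at most $m\|f\|^2$. ∎

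The longest admissible blocks have $\nu\asymp\rho$. It therefore remains to find a template within $O(\nu)$ of a displaced copy of $f$. A single block average is at distance about $\nu\sqrt n$.

## 3 Calibrating the predictor

We first show in Section 3.1 that the optimal denoiser for any distribution on a ball can be learned from noisy samples. The cost is exponential in the squared radius but polynomial in the dimension. In Section 3.2 we apply this to the residuals left by a rough template.

### 3.1 Posterior means for arbitrary priors

We will repeatedly *split* an observation $y=a+s\xi$ into $h$ parts. To do so, we draw independent standard Gaussians $\xi_2,\dots,\xi_h$. We then apply to $(y,s\xi_2,\dots,s\xi_h)$ an orthogonal $h\times h$ matrix whose first column has all entries equal to $h^{-1/2}$. The resulting vectors are $a/\sqrt h+s\xi'_l$, with independent standard Gaussians $\xi'_l$.

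**Theorem 3.1.** *Let $R\ge1$ and $\delta\in(0,1)$. Let $P$ be an unknown distribution on the centred ball of radius $R$ in $\mathbb R^p$. Suppose we receive independent samples $a+\frac12\xi$ with $a\sim P$, and one further observation $y=a_0+\xi_0$ with $a_0\sim P$. The noises are standard Gaussian and independent of the signals. Then we can compute $\hat a$ with*
$$
\mathbb E\bigl\|\hat a-\mathbb E[a_0\mid y]\bigr\|\le\delta,
$$
*using at most $(pe^{R^2}/\delta)^{C}$ samples and operations, for an absolute constant $C$.*

The proof follows the scheme of [6, 16]. In those works the moment tensors have small rank because $P$ has few atoms. Here we instead bound the discarded part in operator norm, which requires no structure of $P$.

*Proof.* Put $Q:=e^{R^2}$ and
$$
h:=\lceil64R^8Q/\delta^2\rceil,\qquad
D:=\lceil512hR^4Q^2/\delta^2\rceil,\qquad
T:=\lceil D^4(p+1)^2Q^2\rceil.
$$
Let $E:=\mathbb R^{p+1}$ and $\tilde a:=(1,a/\sqrt h)\in E$, so that $\|\tilde a\|^{2h}\le Q$. We will approximate the tensor
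$$
H:=\int\tilde a^{\otimes h}\otimes(1,a)\,P(da).
$$

*Step 1: unbiased features.* Split each training sample into $2h$ parts, multiply them by $\sqrt2$, and prepend the coordinate $1$. This gives $u_1,\dots,u_h,u_1',\dots,u_h'\in E$. Given $a$, these are independent and distributed as $(1,b+\xi/\sqrt2)$, where $b:=a/\sqrt h$.

For a unit vector $(\tau,x)\in E$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\bigl[\langle u_l,(\tau,x)\rangle^2\mid a\bigr]
=(\tau+\langle b,x\rangle)^2+\tfrac12\|x\|^2
\le(1+2\|b\|^2)(\tau^2+\tfrac12\|x\|^2)+\tfrac12\|x\|^2\le1+2R^2/h .
$$
Thus, for $l\le h$, the conditional second moment of $u_1\otimes\dots\otimes u_l$ has operator norm at most $Q^2$. Every fixed orthogonal projection $\Pi$ on $E^{\otimes l}$ therefore satisfies
$$
\mathbb E\bigl[\|\Pi(u_1\otimes\dots\otimes u_l)\|^2\mid a\bigr]\le Q^2\operatorname{rank}\Pi.\tag{3.1}
$$

*Step 2: nested subspaces.* Starting from $V_0:=\mathbb R$, we construct subspaces $V_l\subset V_{l-1}\otimes E$ of dimension at most $D$. Let $\Pi_l$ and $\Pi_l'$ be the orthogonal projections of $E^{\otimes l}$ onto $V_l$ and $V_{l-1}\otimes E$. The operator
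$$
A_l:=\int(\Pi_l'\tilde a^{\otimes l})(\Pi_l'\tilde a^{\otimes l})^\top P(da)
$$
is positive semi-definite and has trace at most $Q$. Let $\hat A_l$ be the symmetrised average, over $T$ fresh samples, of
$$
\Pi_l'(u_1\otimes\dots\otimes u_l)\,\bigl(\Pi_l'(u_1'\otimes\dots\otimes u_l')\bigr)^\top.
$$
This estimator is unbiased. By conditional independence and (3.1),
$$
\mathbb E\|\hat A_l-A_l\|\le D(p+1)Q^2/\sqrt T\le Q/D.
$$

Let $V_l$ be spanned by the $D$ leading eigenvectors of $\hat A_l$ in $V_{l-1}\otimes E$, or be that whole space if its dimension is at most $D$. Put $\Lambda_l:=\Pi_l'-\Pi_l$. The $(D+1)$-st eigenvalue of $A_l$ is at most $Q/D$. Weyl's inequality then gives $\|\Lambda_lA_l\Lambda_l\|\le Q/D+2\|\hat A_l-A_l\|$, so
$$
\mathbb E\|\Lambda_lA_l\Lambda_l\|\le3Q/D.\tag{3.2}
$$

We store an orthonormal basis of $V_l$ in the coordinates of $V_{l-1}\otimes E$. Since $\Pi_l=\Pi_l(\Pi_{l-1}\otimes\mathrm{Id})$, the coordinates of a projected elementary tensor can be computed recursively in time polynomial in $h$, $D$, and $p$.

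*Step 3: the discarded part.* Any random vectors $U$ and $U'$ satisfy
$$
\|\mathbb E[U\otimes U']\|^2\le\|\mathbb E[UU^\top]\|\ \mathbb E\|U'\|^2.\tag{3.3}
$$
Indeed, Cauchy–Schwarz gives $\|\mathbb E[UU_i']\|^2\le\|\mathbb E[UU^\top]\|\,\mathbb E(U_i')^2$ for each coordinate $i$, and we sum over $i$.

The projection $\mathrm{Id}-\Pi_h$ is the sum of the mutually orthogonal projections $\Lambda_l\otimes\mathrm{Id}^{\otimes(h-l)}$, $l=1,\dots,h$. For fixed subspaces, apply (3.3) with $U=\Lambda_l\tilde a^{\otimes l}$ and $U'=\tilde a^{\otimes(h-l)}\otimes(1,a)$. Here $\|U'\|^2\le2R^2Q$. Summing over $l$ and using (3.2), we get
$$
\mathbb E\|H-(\Pi_h\otimes\mathrm{Id})H\|^2\le6hR^2Q^2/D.
$$

For a fresh sample, let $a'$ be $h^{-1/2}$ times the sum of the last $p$ coordinates of $u_1',\dots,u_h'$, taken as vectors. Then $a'$ has the form $a+\xi/\sqrt2$, and is independent of $u_{1:h}$ given $a$. Let $\hat H$ be the average of $\Pi_h(u_1\otimes\dots\otimes u_h)\otimes(1,a')$ over $T$ fresh samples. It has mean $(\Pi_h\otimes\mathrm{Id})H$. By (3.1), its variance is at most $DQ^2(2R^2+p)/T\le2R^2/D$. Hence
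$$
\mathbb E\|\hat H-H\|^2\le8hR^2Q^2/D.\tag{3.4}
$$

*Step 4: evaluation.* Split $y$ into $y_l=a_0/\sqrt h+\xi_l'$ for $l=1,\dots,h$. Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^{ph}$. Given $a_0=a$, the vector $y_{1:h}$ has $\mathcal N$-density
$$
L_a=\prod_l\exp\bigl(\langle y_l,a\rangle/\sqrt h-\|a\|^2/(2h)\bigr).
$$
Put $(Z,Y):=\int(1,a)L_a\,P(da)$. Then $Z$ is the density of $y_{1:h}$, and $a^*:=Y/Z$ equals $\mathbb E[a_0\mid y]$.

The map $\iota:E^{\otimes h}\to L^2(\mathcal N)$ given by $\iota F:=\langle F,\bigotimes_l(1,y_l)\rangle$ is an isometry. Moreover, $\langle L_a,\iota F\rangle=\langle\tilde a^{\otimes h},F\rangle$. Thus $\iota\tilde a^{\otimes h}$ is the orthogonal projection of $L_a$ onto the range of $\iota$, and
$$
\|L_a-\iota\tilde a^{\otimes h}\|^2_{L^2(\mathcal N)}=e^{\|a\|^2}-(1+\|a\|^2/h)^h\le QR^4/(2h).
$$
Define $(\hat Z,\hat Y):=(\iota\otimes\mathrm{Id})\hat H$. This can be evaluated by the recursion of Step 2, since $\hat H\in V_h\otimes E$. With (3.4) and our choice of $h$ and $D$, we obtain
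$$
\mathbb E\|(\hat Z,\hat Y)-(Z,Y)\|_{L^2(\mathcal N)}\le RQ\sqrt{8h/D}+R^3\sqrt{Q/h}\le\frac\delta{4R}.\tag{3.5}
$$

Let $\hat a$ minimise $\|\hat Za-\hat Y\|$ over $\|a\|\le R$, and put $\eta:=R|\hat Z-Z|+\|\hat Y-Y\|$. Since $\|a^*\|\le R$,
$$
Z\|\hat a-a^*\|=\|Z\hat a-Y\|\le\|\hat Z\hat a-\hat Y\|+\eta\le\|\hat Za^*-\hat Y\|+\eta\le2\eta .
$$
Integrating against $\mathcal N$ and using (3.5) proves the error bound. We used $(h+1)T$ samples, and $h$, $D$, and $T$ are polynomial in $pQ/\delta$. ∎

To turn this into an estimate of $a_0$ itself, we recall a basic property of nearest-point decoding.

**Lemma 3.2.** *Let $F$ be a finite set, let $y=\mu+s\xi$, and let $c$ be a point of $F$ nearest to $y$. With probability at least $1-\delta$,*
$$
\|c-\mu\|\le\min_{c'\in F}\|c'-\mu\|+2s\sqrt{2\log(2|F|/\delta)}.
$$

*Proof.* Put $x:=\sqrt{2\log(2|F|/\delta)}$. With the stated probability, $|\langle\xi,c'-\mu\rangle|\le x\|c'-\mu\|$ for all $c'\in F$. Expanding $\|y-c\|^2\le\|y-c'\|^2$ then gives $(\|c-\mu\|-sx)^2\le(\|c'-\mu\|+sx)^2$. ∎

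**Corollary 3.3.** *In Theorem 3.1, suppose that the support of $P$ lies within distance $\varrho$ of a finite set $F$, which need not be known. With $(pe^{R^2}/\delta)^C$ samples and operations, we can compute $\hat a$ such that, with probability at least $1-\delta$,*
$$
\|\hat a-a_0\|\le2\varrho+C\sqrt{\log(2R|F|/\delta)}.
$$

*Proof.* Projecting $F$ onto the ball, we may assume that it lies in the ball. Apply Theorem 3.1 with accuracy $\delta':=\delta/(5R)$. Let $c$ be the point of $F$ nearest to $y$, and put
$$
x:=\varrho+2\sqrt{2\log(2|F|/\delta')},\qquad \eta:=(\|c-a_0\|-x)_+ .
$$
Lemma 3.2 gives $\mathbb E\eta\le2R\delta'$. Since $c$ is a function of $y$,
$$
\|\hat a-a_0\|\le2x+\bigl\|\hat a-\mathbb E[a_0\mid y]\bigr\|+\mathbb E[\eta\mid y]+\eta .
$$
The last three terms have total expectation at most $\delta$. Their sum therefore exceeds $1$ with probability at most $\delta$. ∎

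### 3.2 Halving the template error

Corollary 3.3 cannot be applied directly to the frames, because their radius is too large. We first subtract the best fit of the current templates.

We also work with *windows* of $w$ consecutive blocks. Describing the initial pose costs about $\log M$ nats, whereas each further block costs $O(1)$. Taking $w\asymp\log M$ spreads the initial cost over the window, and removes a logarithmic factor from the final error.

**Assumption 3.4.** For an integer $w\ge1$, we receive independent and identically distributed windows $y=\mu+\nu\xi\in X^w$, where $\xi$ is standard Gaussian and independent of $\mu$. We know $K\ge1$ and $L\ge\max\{w,\log(nw)\}$. For every $B\ge3$, we are given a set $\Gamma_B\subset(\mathbb T^d)^w$ with $\log|\Gamma_B|\le KL\log B$ such that, for each $\varphi\in\mathbb T^d$,
$$
\mathbb P\Bigl(\min_{\gamma\in\Gamma_B}\|\mu-W_{\gamma+\varphi}f\|>K\nu\sqrt{BL}\Bigr)\le e^{-BL}.
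$$

**Theorem 3.5.** *Let Assumption 3.4 hold. Given $r_0\ge\max\{\|f\|,\nu\}$, put $I:=1+\log_2(r_0/\nu)$. With at most $Ie^{CL}$ windows and operations, we can compute a set $\mathcal G$ of at most $w$ templates such that, with probability at least $1-Ie^{-L}$,*
$$
\operatorname{dist}(\mathcal G,f)\le C\nu\sqrt{L/w}.
$$
*Here $C$ may also depend on $K$.*

*Proof.* We fix a large constant $B$ during the proof. Until then, constants denoted by $C$ may depend on $K$ but not on $B$.

Start from $\mathcal G=\{0\}$ and $r=r_0$. Suppose that
$$
|\mathcal G|\le w,\qquad \operatorname{dist}(\mathcal G,f)\le r,\qquad \Delta:=r\sqrt w\ge B\nu\sqrt L.\tag{3.6}
$$
We describe a stage that uses fresh windows and, except with probability $e^{-L}$, returns at most $w$ templates at distance at most $r/2$. Repeating it until the last inequality in (3.6) fails takes at most $I$ stages and proves the theorem.

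*Step 1: residuals.* Let $\varphi$ attain $\operatorname{dist}(\mathcal G,f)$, and put
$$
\mathcal C:=\{W_\gamma g\mid\gamma\in\Gamma_B,\ g\in\mathcal G\},\qquad
\mathcal O:=\{W_{\gamma+\varphi}f\mid\gamma\in\Gamma_B\}.
$$
Only $\mathcal C$ is known to the method. Both sets have at most $e^{CL\log B}$ elements, and every point of $\mathcal O$ is within $\Delta$ of $\mathcal C$.

For each window, draw a standard Gaussian $\xi^*$ and form $y^\pm:=y\pm\nu\xi^*$. These are observations of $\mu$ with independent noises of level $\sqrt2\nu$. Let $c$ be the point of $\mathcal C$ nearest to $y^+$.

Call the window *regular* if $\mu$ is within $K\nu\sqrt{BL}$ of $\mathcal O$ and $\|\mu-c\|\le2\Delta$. By (3.6), $\nu\sqrt{BL}\le\Delta/\sqrt B$. By Assumption 3.4 and Lemma 3.2, except with probability $2e^{-BL}$, the first condition holds and
$$
\|\mu-c\|\le\Delta+C\nu\sqrt{BL}\le(1+C/\sqrt B)\Delta.
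$$
For large $B$, a window is therefore irregular with probability at most $2e^{-BL}$.

*Step 2: denoising one window.* Put
$$
s:=\frac{\Delta}{B^{1/4}\sqrt L},\qquad R:=\frac{2\Delta}s=2B^{1/4}\sqrt L .
$$
Let $P$ be the law of $(\mu-c)/s$ conditional on regularity. It is supported in the ball of radius $R$, and within distance $K\nu\sqrt{BL}/s$ of the finite set $F:=(\mathcal O-\mathcal C)/s$. We have $\log|F|\le CL\log B$.

Regularity and $c$ are independent of the noise in $y^-$. Conditional on regularity, $(y^--c)/s$ is therefore a sample from $P$ with independent Gaussian noise of level $\sqrt2\nu/s\le\sqrt2B^{-3/4}$. For $B\ge4$, we can add noise to raise this level to exactly $\frac12$ or exactly $1$.

Apply Corollary 3.3 with $p=nw\le e^L$ and $\delta=e^{-2L}$, using one window as the observation to be denoised. This takes at most $e^{C\sqrt BL}$ windows. For large $B$, the probability that any of them is irregular is at most
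$$
2e^{C\sqrt BL-BL}\le e^{-2L}.
$$
Conditional on all being regular, the windows remain independent, so the corollary applies.

Let $c$ be the codeword of the denoised window. Except with probability $2e^{-2L}\le e^{-L}$, the distance from $c+s\hat a$ to $\mathcal O$ is at most
$$
3K\nu\sqrt{BL}+Cs\sqrt{L\log B}
\le\Delta\Bigl(\frac{3K}{\sqrt B}+\frac{C\sqrt{\log B}}{B^{1/4}}\Bigr).
$$
We fix $B$ so large that the earlier requirements hold and this is at most $\Delta/2$.

*Step 3: new templates.* Take the $w$ components of $c+s\hat a\in X^w$ as the new set $\mathcal G$. Each component of a point of $\mathcal O$ is a displaced copy of $f$. At least one new template is therefore within $\Delta/(2\sqrt w)=r/2$ of such a copy. With $B$ fixed, the stage costs $e^{O(L)}$ operations, including the exhaustive searches over $\mathcal C$. ∎

## 4 Optimal accuracy

### 4.1 Upper bounds

We can now state our main result.

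**Theorem 4.1.** *Let Assumption 2.1 hold. There is a randomised online method, given only $W$, $\sigma$, $\varepsilon$, and $M$, with the following property. For every image with $\rho\le\sigma$, every sequence of poses, and every $N\ge M^C$,*
$$
\mathcal R_N\le C\max\{\rho,\sigma/M\}^2 .
$$
*The method performs one calibration of at most $M^C$ operations. Afterwards, it runs $O(\log M)$ instances of Algorithm 1, each with $O(\log M)$ templates.*

*Proof.* Put $r:=\max\{\rho,\sigma/M\}\le\sigma$. Suppose first that we know the power of two $m$ with $m\le\sigma^2/r^2<2m$. Then $m\le M^2$, $r\le\nu\le\sqrt2r$, and $t\le\sigma\varepsilon/r$. Hence $\omega(t)\le r\le\nu$, so $m$ is admissible.

*Windows.* Put $w=L:=\lceil8\log M\rceil$, so that $L\ge\log(nw)$. Group the block averages $y_j$ into disjoint windows of length $w$. To each window apply $W_\psi$, with $\psi$ drawn uniformly from $\mathbb T^d$, independently for different windows. The walk has independent increments, and its position at the start of each window is now uniform and independent of the past. The windows are therefore independent and identically distributed.

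By Lemma 2.3 and Markov's inequality, $\sum_{j=1}^wb_j^2\le CBw$ except with probability $e^{-Bw}$. On this event, the path $\gamma$ of that lemma satisfies $\|\mu-W_{\gamma+\varphi}f\|\le C\nu\sqrt{Bw}$. For a suitable $K'=K'(d)\ge1$, it belongs to
$$
\Gamma_B:=\Bigl\{\gamma\in\mathbb G^w\Bigm|\sum_{j=2}^w|\gamma_j-\gamma_{j-1}|_{\mathbb G}\le K'Bw\Bigr\}.
$$
Since $|\mathbb G|\le(2M)^d$,
$$
|\Gamma_B|\le|\mathbb G|\,e^w\Bigl(\sum_{i\in\mathbb Z}e^{-|i|/(K'B)}\Bigr)^{dw}\le(2M)^de^w(3K'B)^{dw}.
$$
Thus Assumption 3.4 holds with $K$ depending only on $d$.

*Calibration.* Apply Theorem 3.5 with $r_0=\sigma M$, and project the templates onto the ball of radius $\sigma M$. This uses $M^C$ frames and operations. It gives $\operatorname{dist}(\mathcal G,f)\le C\nu$, except with probability
$$
(1+2\log_2M)M^{-8}\le M^{-4}.
$$
The computation can be spread over another $M^C$ frames. Until it is complete, we output zero.

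*Tracking.* We then run Algorithm 1 on the subsequent frames. If the calibration succeeded, Theorem 2.5, applied conditionally on the past, bounds the total error by $CNr^2+\sigma^2M^C$. Every output has norm at most $\sigma M$, so failure adds at most $4\sigma^2M^{-2}\le4r^2$ to the expected error per frame. The initial frames add at most $\sigma^2M^C$ in total. For $N$ above a sufficiently large power of $M$, it follows that $\mathcal R_N\le Cr^2$.

*Unknown block length.* Run the above for every power of two $m\le M^2$. The cost bounds do not depend on admissibility. The outputs at frame $k$ depend on the frames only through $z_{1:k-1}$. We may therefore combine them by Lemma 2.4, applied to the compensated frames (2.2), with noise level $\sigma$, the block lengths as states, and the identity kernel. The total error is at most twice that of the correct block length, plus $8\sigma^2\log(1+2\log_2M)$. ∎

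The calibration does not need a motion sensor at all if we accept a logarithmic factor. This gives multi-reference alignment in polynomial time for arbitrary signals.

**Corollary 4.2.** *Let Assumption 2.1 hold, but suppose that no displacements are measured. With $M^C$ frames and operations, we can compute $g$ such that, with probability at least $1-M^{-4}$,*
$$
\min_\varphi\|g-W_\varphi f\|^2\le C\sigma^2\log M.
$$
*Consequently, a polynomial-time online method achieves $\mathcal R_N\le C\sigma^2\log M$ for all $N\ge M^C$.*

*Proof.* Apply an independent uniform displacement to each frame. Assumption 3.4 then holds with $w=1$, $\nu=\sigma$, and $L=\lceil8\log M\rceil$, where $\Gamma_B$ is the grid with $\lceil M^2\rceil$ points per direction. Indeed, rounding a pose to this grid changes the image by at most $\sqrt d\,\sigma$. Theorem 3.5 gives $g$, which we project onto the ball of radius $\sigma M$.

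For the second claim, apply Lemma 2.4 to the later frames, with candidates $W_\gamma g$ and the uniform kernel on the grid. Failure and the initial frames are treated as in Theorem 4.1. ∎

For Gaussian signals, $\sigma^2\log n$ is the order of the signal energy at which even a known template first becomes locatable in a single frame [18].

### 4.2 A matching lower bound

**Theorem 4.3.** *Let $\rho>0$, and put $r:=\min\{\rho,\sigma\}$ and $m:=\lceil\sigma^2/r^2\rceil$. Let $\bar\theta_0=0$, and let the later poses be independent and uniform. Then, for $m\le k\le N$, every estimator $x^k$ based on $f$, $z_{1:N}$, and $v_{1:N}$ satisfies*
$$
\mathbb E\|x^k-W_{\bar\theta_k}f\|^2\ge r^2/161 .
$$

*Proof.* For these poses, $v_{1:N}$ is uniform and independent of $\zeta_{1:N}$. We may therefore condition on it and work with the compensated frames $z'$ of (2.2).

Choose $u\in\mathbb R^d$ of minimal length with $\|W_uf-f\|=r$. Since $\omega(\sigma\varepsilon/\rho)=\rho\ge r$, such a $u$ exists, and $|u|\le\sigma\varepsilon/r$. By minimality, $\|W_{\lambda u}f-f\|\le r$ for $\lambda\in[0,1]$. Put $\lambda_l:=(1-|k-l|/m)_+$, so that $\lambda_0=0$ and $\lambda_k=1$.

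Let $\mathbb P$ be the law of $((\theta_l)_l,z')$, and $\mathbb Q$ the law of $((\theta_l-\lambda_lu)_l,z')$. Denote the first component by $\theta$ under both laws. Under $\mathbb Q$, at most $2m$ of its increments have mean $\pm u/m$, and $z_l'$ has conditional mean $W_{\theta_l+\lambda_lu}f$. Hence
$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{|u|^2}{m\varepsilon^2}+\frac{mr^2}{\sigma^2}\le3 .
$$

The risk equals both $\mathbb E_{\mathbb P}\|x^k-W_{\theta_k}f\|^2$ and $\mathbb E_{\mathbb Q}\|x^k-W_{\theta_k+u}f\|^2$. The two integrands sum to at least $r^2/2$. By [19, Lemma 2.6],
$$
\int\min(d\mathbb P,d\mathbb Q)\ge\tfrac12e^{-\operatorname{KL}(\mathbb P\|\mathbb Q)}.
$$
The risk is therefore at least $r^2/(8e^3)\ge r^2/161$. ∎

The proof does not use the dimension of $X$. It applies equally to $L^2(\mathbb T^d)$ with white noise.

**Remark 4.4 (Frame rate).** The condition $\rho\le\sigma$ is equivalent to $\omega(\varepsilon)\le\sigma$. If the same recording is divided into more frames, $\sigma^2$ grows and $\varepsilon^2$ shrinks in proportion. The product $\sigma\varepsilon$, and hence $\rho$, is unchanged. The condition therefore holds at every sufficiently high frame rate. Theorems 4.1 and 4.3 then match once $M\ge\sigma/\rho$. If instead $\rho>\sigma$, Corollary 4.2 and Theorem 4.3 match up to a factor $O(\log M)$.

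### 4.3 Total variation and open-loop prediction

We now take translations on $L^2(\mathbb T^2)$, white noise $\xi_k$, and the class
$$
\mathcal B:=\{f\mid0\le f\le1,\ \operatorname{TV}(f)\le1\}.
$$
Throughout this subsection we assume $\varepsilon\le\sigma^2\le1$ and $\sigma\varepsilon\le\frac14$.

**Corollary 4.5.** *For $N\ge(\sigma\varepsilon)^{-C}$, the minimax value of $\mathcal R_N$ over $f\in\mathcal B$ and all pose sequences is of order $(\sigma\varepsilon)^{2/3}$. It is attained online, with calibration cost and cost per frame polynomial in $1/(\sigma\varepsilon)$.*

*Proof.* For $f\in\mathcal B$,
$$
\|W_uf-f\|_{L^2}^2\le\|W_uf-f\|_{L^1}\le|u|.
$$
Hence $\rho^3\le\sigma\varepsilon\le\sigma^3$.

Put $\Omega:=(\sigma\varepsilon)^{-2/3}$. Averaging the displayed estimate over $u\sim N(0,\Omega^{-2}\mathrm{Id})$ shows that the frequencies $|\beta|>\Omega$ carry energy at most $C/\Omega$. Projection onto the remaining frequencies commutes with $W_u$ and does not increase $\omega$. Theorem 4.1, applied to the projected frames with $M=9(\sigma\varepsilon)^{-2}$, gives the upper bound.

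For the lower bound, let $f$ equal $\frac12$ on $[0,\frac12)\times\mathbb T$ and zero elsewhere. Then $\omega(t)^2=t/2$ for $t\le\frac12$, so $\rho^3=\sigma\varepsilon/2$. Apply Theorem 4.3. ∎

For comparison, consider the variational model of [8, 20] with the measured displacements as temporal coupling. Allow any deterministic weights $a_l$ and any regularisers $G_l$:
$$
\min_{x^{0:k}}\ \sum_{l=1}^k\frac{a_l}2\|x^l-z_l\|^2+G_l(x^l)
\quad\text{subject to}\quad x^l=W_{v_l}x^{l-1}.\tag{4.1}
$$
This includes sliding windows and exponential forgetting. Up to an additive constant, the objective depends on the frames only through
$$
\bar z:=\sum_{l=1}^ka_lW_{-\hat\theta_l}z_l.
$$

**Theorem 4.6.** *For any non-zero deterministic weights $a_{1:k}$, every estimator $x^k$ based on $\bar z$, $v_{1:k}$, and even the true poses satisfies*
$$
\sup_{f\in\mathcal B}\mathbb E\|x^k-W_{\bar\theta_k}f\|^2\ge c\,(\sigma\varepsilon)^{1/2}.
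$$
*In particular, this holds for the exact solutions of (4.1).*

*Proof.* Fix a non-zero $\psi=\partial_1\chi$ with $\chi\in C_c^\infty((0,1)^2)$, $\|\psi\|_\infty\le\frac12$, and $\|\nabla\psi\|_{L^1}\le1$. Put $r:=\sqrt{\sigma\varepsilon}$ and $J:=\lfloor1/r\rfloor$. Let $\psi_1,\dots,\psi_J$ be disjointly supported translates of $\psi(\cdot/r)$. Then $\frac12+\sum_is_i\psi_i\in\mathcal B$ for all $s\in\{0,1\}^J$. Moreover, $\hat\psi_i(0)=0$ and
$$
\|\psi_i\|^2=r^2\|\psi\|^2,\qquad
\sum_{\beta\ne0}\frac{|\hat\psi_i(\beta)|^2}{|2\pi\beta|^2}\le r^4\|\chi\|^2 .
$$

For $\beta\ne0$, put $q_\beta:=e^{-\varepsilon^2|2\pi\beta|^2/2}$. The walk in (2.2) satisfies
$$
\mathbb E\Bigl|\sum_la_le^{-2\pi\mathrm i\langle\beta,\theta_l\rangle}\Bigr|^2
=\sum_{l,l'}a_la_{l'}q_\beta^{|l-l'|}
\le|a|^2\frac{1+q_\beta}{1-q_\beta}
\le|a|^2\Bigl(1+\frac4{\varepsilon^2|2\pi\beta|^2}\Bigr).
$$
The noise level of $\bar z$ is $\sigma|a|$. Changing one $s_i$ therefore changes the law of the observations by a Kullback–Leibler divergence of at most
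$$
C\Bigl(\frac{r^2}{\sigma^2}+\frac{r^4}{\sigma^2\varepsilon^2}\Bigr)\le C.
$$

By Assouad's lemma [19, Theorem 2.12], if neighbouring hypotheses have divergence at most $\alpha$, then every estimator of $s$ makes at least $Je^{-\alpha}/4$ errors in expectation for some $s$. Since the pose is known, estimating $W_{\bar\theta_k}f$ is the same as estimating $f$. Each error in the nearest hypothesis costs at least $\|\psi_i\|^2/4$. The risk is thus at least $cJr^2\ge cr$. ∎

### Conclusions

Errors in measured displacements need not accumulate. At high frame rates their unavoidable cost is $\rho^2$, and neither ignorance of the image, nor causality, nor polynomial running time increases it by more than a constant factor. Enforcing the measured displacements as in (4.1) loses a power of $\sigma\varepsilon$, whatever the regulariser or window.

Theorem 4.6 concerns that variational model, and does not cover every nonlinear recursion, such as the individual primal-dual iterates of [8]. Our calibration is polynomial, but its degree and the constant in Theorem 4.1 are far too large for practical use. We have also assumed rigid periodic motion, complete frames, and Gaussian noise. Finding the shortest efficient calibration, and treating subsampled Poisson data, remain open.
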